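# Random search learns the linear quadratic regulator at a dimension-free rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random search receives a single number from each simulation, and existing bounds on its sample complexity for the linear quadratic regulator grow polynomially with the number of states. We show that this growth can be removed. For continuous-time systems with $m$ inputs, a bounded Riccati solution, and initial conditions that excite the input directions, one-point random search finds a stabilizing $\epsilon$-optimal gain from $\tilde O(m^2/\epsilon^3)$ simulations. The bound does not involve the state dimension, the norm of the dynamic matrix, or the smallest eigenvalue of the initial covariance, and no stabilizing gain is needed to start. Two lower bounds, valid for all algorithms, show that the exponent three is optimal and that a dimension-free method must simulate gains whose norm grows like the square root of the dimension.**

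***Index Terms*— Dimension-free bounds, linear quadratic regulator, minimax lower bounds, model-free control, random search method, sample complexity, small-gain theorem.**

## I. Introduction

Random search adjusts a feedback gain using only the simulated costs of its random perturbations. It is competitive on reinforcement learning benchmarks [1], and the linear quadratic regulator (LQR) has become the standard setting for asking why. The method is most attractive for large systems, such as discretized partial differential equations, where a simulator is available but identification is impractical. Present theory says least about these systems.

Global convergence for discrete-time LQR was proved in [2]. Mohammadi, Soltanolkotabi, and Jovanović [3] treated continuous time and showed that $\mathrm{poly}(1/\epsilon)$ one-point simulations of length $O(\log(1/\epsilon))$ give accuracy $\epsilon$. Better dependence on $\epsilon$ is known: $\tilde O(1/\epsilon^2)$ with one-point estimates [4], $\tilde O(1/\epsilon)$ with state measurements [5] or two-point estimates [4], [6], and $O(\log(1/\epsilon))$ with two-point estimates [7]. All of these bounds are polynomial in the number of states $n$. There is also evidence that model-free methods pay more for dimension than model-based ones [8].

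The dimension enters the analysis of [3] in three places. The gradient estimate must be accurate in all $mn$ entries. The Polyak-Lojasiewicz constant depends on the smallest eigenvalue of the initial covariance, which is at most $1/n$ for initial conditions in the unit ball. Finally, the perturbations are confined to a ball in which every gain is stabilizing.

In this paper, we remove all three dependencies and determine the optimal dimension-free rate in $\epsilon$. We use a smoothing radius proportional to $\sqrt n$, which can far exceed the distance to instability. The gradient estimates then have errors of order $\sqrt n$, and the iterates are not close to the optimal gain. This does no harm because, near the optimum, both cost and stability are governed by a seminorm in which a matrix of white noise has size independent of $n$.

The closest result that we know of is due to Perdomo, Simchowitz, Agarwal, and Bartlett [9]. They obtain dimension-free regret for discrete-time LQR by fitting a model to full state trajectories, and we borrow their insight that excitation along the range of $B$ can replace excitation of the whole state. Our algorithm sees only scalars, possibly far fewer than $n$ in total. In zeroth-order optimization, it is known that the trace of the Hessian can replace the dimension [10]–[12]. Those results do not give global optimality or stability for LQR, where even exact gradient flow can reach the stability boundary if the covariance is singular [13].

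We also use several established ideas: annealing a discount factor [14], [15], higher-order smoothing kernels [16], [17], deriving a weak form of convexity from positive realness [18], and analyzing an auxiliary sequence of iterates [19]. Our first lower bound is a counterpart of Shamir's bound for noisy quadratics [20].

Section II describes the problem and the algorithm, and Section III states the results. Section IV studies gradient descent under large perturbations, and Section V analyzes the gradient estimate. Section VI proves the upper bound, Section VII proves the lower bounds, and Section VIII concludes.

## II. Problem formulation

We study the problem

$$\text{minimize}\;\; \mathbb E\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,\mathrm dt,\qquad \dot x=Ax+Bu,\quad x(0)\sim\mathcal D, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is stabilizable, and $\|x(0)\|\le1$ almost surely. Known positive definite weights and other bounds on $x(0)$ reduce to this case by a change of coordinates and scaling. The matrix $\Omega:=\mathbb E[x(0)x(0)^T]$ may be singular.

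For $\beta\in\mathbb R$, let $\mathcal S_\beta$ be the set of gains for which $A-\beta I-BK$ is Hurwitz. For $K\in\mathcal S_\beta$ and $u=-Kx$, define

$$x(0)^TP_\beta(K)x(0):=\int_0^\infty \mathrm e^{-2\beta t}\big(\|x\|^2+\|u\|^2\big)\,\mathrm dt,\qquad f_\beta(K):=\operatorname{trace}(\Omega P_\beta(K)),$$

and set $f_\beta=\infty$ outside $\mathcal S_\beta$. For $\beta\ge0$, let $P^\star_\beta$ be the stabilizing Riccati solution for $(A-\beta I,B)$, and put $K^\star_\beta:=B^TP^\star_\beta$ and $f^\star_\beta:=f_\beta(K^\star_\beta)$. We omit the subscript when $\beta=0$. A gain is *$\epsilon$-optimal* if $f(K)-f^\star\le\epsilon$. In particular, such a gain is stabilizing.

For $a\ge1$, the class $\mathcal P(a)$ consists of the problems that satisfy

$$P^\star\preceq aI,\qquad BB^T\preceq a^2\,\Omega. \tag{2}$$

The second condition implies $\|B\|_F\le a$. Every problem considered in [3] belongs to $\mathcal P(a)$, with $a$ bounded polynomially in the parameters used there.

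Unlike a lower bound on $\lambda_{\min}(\Omega)$, conditions (2) can hold uniformly as $n\to\infty$. The first holds whenever $A+A^T\preceq-I/a$, and for standard discretizations of stabilizable parabolic systems [21]. The second can be enforced for any $\mathcal D$ if the simulator accepts input impulses. Indeed, suppose $\|B\|_2\le b_0$ and, with probability $1/2$, start from a uniformly chosen column of $B/b_0$. The condition then holds for $a^2\ge 2mb_0^2$. Since $P(K)\succeq P^\star$, the optimality gap under $\mathcal D$ is at most twice the gap under this mixture.

A *simulation* takes a gain $K$ and a time $t>0$, draws a fresh initial condition, and returns only

$$J(K,t):=\int_0^t\big(\|x(t')\|^2+\|u(t')\|^2\big)\,\mathrm dt',\qquad u=-Kx.$$

Neither the initial condition nor the trajectory is revealed.

Let $\mathsf L_j$ be the Legendre polynomials and $\kappa(s):=\sum_{j=0}^{\ell}(2j+1)\mathsf L_j'(0)\mathsf L_j(s)$. By orthogonality and the bounds $|\mathsf L_j|\le1$ and $|\mathsf L_j'(0)|\le j$, for $s$ uniform on $[-1,1]$ we have

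$$|\kappa(s)|\le3\ell^3,\qquad \mathbb E[p(s)\kappa(s)]=p'(0)\ \text{ for all polynomials } p \text{ of degree at most }\ell. \tag{3}$$

---

**Algorithm 1** Gradient estimation

**Input:** Gain $K$, discount rate $\beta$, radius $r$, time $\tau$, kernel order $\ell$, cap $H$, number of samples $N$.

**for** $i=1$ to $N$ **do**

- Draw $U_i$ uniformly from $\{\|U\|_F=r\}$ and $s_i$ uniformly from $[-1,1]$.
- With probability $1/(1+2\beta\tau)$, set $t_i=\tau$. Otherwise, draw $t_i$ uniformly from $(0,\tau)$.
- Run one simulation and set $\hat f_i:=(1+2\beta\tau)\min\{\mathrm e^{-2\beta t_i}J(K+s_iU_i,t_i),\,H\}$.

**end for**

**Output:** $\displaystyle\overline\nabla f_\beta(K):=\frac{mn}{r^2N}\sum_{i=1}^N\hat f_i\,\kappa(s_i)\,U_i$.

---

For $\beta=0$, this is the estimator of [3] with a kernel and a cap. The search iterates

$$K^{k+1}:=K^k-\alpha\,\overline\nabla f_\beta(K^k),\qquad K^0=0, \tag{RS}$$

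in $L$ stages of $T$ iterations each. Stage $j=1,\dots,L$ uses $\beta=\bar\beta\,(L-j)/(L-1)$. The output $\hat K$ is the average of the $T$ iterates passed to Algorithm 1 in the last stage.

## III. Main result

*Theorem 1:* There is an absolute constant $C$ with the following property. Given $a\ge1$, $\epsilon,\delta\in(0,1)$, $m$, and $n$, the parameters of (RS) can be chosen so that, for every problem in $\mathcal P(a)$, the output is $\epsilon$-optimal with probability at least $1-\delta$. The total number of simulations is at most

$$C\,a^C\,\frac{m^2}{\epsilon^3}\,\log^{12}\frac{2m}{\epsilon\delta},$$

and each has length at most $Ca\log(2am/(\epsilon\delta))$.

The only parameter that depends on $n$ is the radius $r$, which is proportional to $\sqrt n$. The values of all parameters are given in Section VI.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $m=1$, $n\ge3$, $a\ge12$, and $\epsilon\le c$. Suppose that an adaptive randomized algorithm uses at most $N_0$ simulations and, for every problem in $\mathcal P(a)$, returns an $\epsilon$-optimal gain with probability at least $2/3$.

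(a) Then $N_0\ge c\,\min\{n,1/\epsilon\}^2/\epsilon$, even if the algorithm knows $\mathcal D$.

(b) If every simulated gain satisfies $\|K\|_F\le G$, then $N_0\ge c\,n/G^2$.

Theorem 2 allows destabilizing gains and arbitrary simulation times. Together, the theorems show that the minimax sample complexity for single-input systems is $\tilde\Theta(1/\epsilon^3)$ whenever $n\ge1/\epsilon$. The smaller exponents known for fixed $n$ therefore cannot hold uniformly in $n$ under one-point feedback. Part (b) shows that the large gains used by (RS) are necessary.

## IV. Synthesis with a known model

Throughout Sections IV–VI, the problem belongs to $\mathcal P(a)$.

### A. Dependence on the discount rate

*Lemma 1:*

(a) If $K\in\mathcal S_\beta$, $P_\beta(K)\preceq pI$, and $0\le h\le1/(4p)$, then $K\in\mathcal S_{\beta-h}$ and $P_{\beta-h}(K)\preceq(1+4ph)P_\beta(K)$.

(b) For $\beta\ge0$, we have $P^\star_\beta\preceq aI$ and $\|K^\star_\beta\|_F\le a^2$. If $0\le h\le\min\{\beta,1/(4a)\}$, then $f^\star_{\beta-h}\ge f^\star_\beta$ and $\|K^\star_{\beta-h}-K^\star_\beta\|_F\le4a^3h$.

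(c) If $\beta\ge2a^7$, then $f_\beta(0)-f^\star_\beta\le8a^4/\beta$.

*Proof:* See Appendix A. ∎

### B. A dimension-free neighborhood of the optimal gain

Fix $\beta\ge0$ and write

$$A_\star:=A-\beta I-BK^\star_\beta,\qquad x_\star(t):=\mathrm e^{A_\star t}x(0),\qquad F(\Delta):=f_\beta(K^\star_\beta+\Delta)-f^\star_\beta.$$

Lemma 1(a) with $h=1/(4a)$ gives

$$\int_0^\infty\mathrm e^{t/(2a)}\big(\|x_\star\|^2+\|K^\star_\beta x_\star\|^2\big)\,\mathrm dt\le2a\|x(0)\|^2. \tag{4}$$

For a matrix $V$ with $n$ columns, define the seminorms

$$|V|_\vartheta^2:=\mathbb E\int_0^\infty\mathrm e^{\vartheta t/(2a)}\|Vx_\star\|^2\,\mathrm dt,\qquad |V|:=|V|_{1/2}.$$

By (4) and the Cauchy-Schwarz inequality,

$$|V|_0\le|V|\le|V|_1\le\sqrt{2a}\,\|V\|_2,\qquad |V|^2\le|V|_0\,|V|_1. \tag{5}$$

Let $\rho:=1/(12a^2)$. The second condition in (2) gives $\|V\mathrm e^{A_\star t}B\|_2\le a\|V\mathrm e^{A_\star t}\Omega^{1/2}\|_F$. Another application of Cauchy-Schwarz yields

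$$\int_0^\infty\mathrm e^{t/(16a)}\|V\mathrm e^{A_\star t}B\|_2\,\mathrm dt\le a\sqrt{8a}\,|V|\le\frac{|V|}{4\rho}. \tag{6}$$

Thus $|V|$ bounds the loop gain created by a perturbation $V$, however large $\|V\|_2$ may be.

*Proposition 1:* Let $K=K^\star_\beta+\Delta$ with $|\Delta|\le\rho$. Then $K\in\mathcal S_\beta$ and, for all $x(0)\in\mathbb R^n$ and $V,V'\in\mathbb R^{m\times n}$,

$$x(0)^TP_\beta(K)x(0)\le a\|x(0)\|^2+2\int_0^\infty\|\Delta x_\star\|^2\,\mathrm dt, \tag{7a}$$

$$\tfrac12|\Delta|_0^2\le F(\Delta)\le2|\Delta|_0^2, \tag{7b}$$

$$\langle\nabla F(\Delta),\Delta\rangle\ge\tfrac43F(\Delta), \tag{7c}$$

$$|\langle\nabla F(\Delta),V\rangle|\le4\sqrt{F(\Delta)}\,|V|,\qquad |\nabla^2F(\Delta)[V,V']|\le10\,|V|\,|V'|. \tag{7d}$$

The time interval $[\tau,\infty)$ contributes at most $4a\mathrm e^{-\tau/(8a)}$ to $f_\beta(K)$. Moreover, if $|\Delta|\le\rho/2$ and $|U|\le\rho/4$, then $F(\Delta+sU)=\sum_jc_js^j$ on $[-1,1]$, with $|c_j|\le2^{-j}$.

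*Proof:* Let $x$ solve $\dot x=(A_\star-B\Delta)x$, let $y:=\Delta x$, and let $\mathcal G$ denote causal convolution with $\mathrm e^{A_\star t}B$. Then

$$x=x_\star-\mathcal Gy,\qquad (I+\Delta\mathcal G)\,y=\Delta x_\star. \tag{8}$$

By (6), $\|V\mathcal G\|\le|V|/(4\rho)$ on $L^2[0,\infty)$. Hence $W:=(I+\Delta\mathcal G)^{-1}$ satisfies $\|W\|\le4/3$ and $\|W-I\|\le1/3$. It follows that $x\in L^2$ for every $x(0)$, so $K\in\mathcal S_\beta$. Completion of squares gives

$$x(0)^TP_\beta(K)x(0)=x(0)^TP^\star_\beta x(0)+\int_0^\infty\|y(t)\|^2\,\mathrm dt, \tag{9}$$

and (7a) follows.

In the rest of the proof, norms and inner products of signals include the expectation over $x(0)$. Then $F(\Delta)=\|y\|^2$ and $\frac45|\Delta|_0\le\|y\|\le\frac43|\Delta|_0\le\frac43\rho$, which proves (7b).

Differentiating (8) in the directions $V$ and $V'$ gives

$$y_V=WVx,\qquad y_{VV'}=-W(V\mathcal Gy_{V'}+V'\mathcal Gy_V).$$

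Since $\|Vx\|\le|V|_0+\|V\mathcal G\|\,\|y\|\le\frac43|V|$, we have $\|y_V\|\le\frac{16}9|V|$ and $\|y_{VV'}\|\le\frac{32}{27\rho}|V||V'|$. The first two derivatives of $F$ are $2\langle y,y_V\rangle$ and $2\langle y_V,y_{V'}\rangle+2\langle y,y_{VV'}\rangle$, so (7d) holds. Taking $V=\Delta$ gives $\langle\nabla F,\Delta\rangle=2\langle y,Wy\rangle\ge\frac43\|y\|^2$, which is (7c).

For the tail, use the norm $\|\mathrm e^{t/(16a)}\,\cdot\,\|$, in which (6) gives the same operator bounds. In this norm, $y$ has size at most $4\rho/3=1/(9a^2)$. Let $E$ be the matrix obtained by stacking $I$ and $K^\star_\beta$. By (4) and (6), $Ex_\star$ has norm at most $\sqrt{2a}$ and $E\mathcal G$ has gain at most $4a^2$. Therefore $(x,Kx)=Ex_\star-E\mathcal Gy+(0,y)$ has norm at most $\sqrt{2a}+5/9\le2\sqrt a$. This gives the tail bound.

Finally, replace $\Delta$ in (8) by $\Delta+sU$ with complex $s$. The Neumann series shows that $\mathbb E\int y^Ty\,\mathrm dt$ is holomorphic near the disc $|s|\le2$ and is bounded on the disc by $(4\rho/3)^2\le1$. Cauchy's estimate completes the proof. ∎

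The next result shows that a gain with moderate norm and small excess cost lies well inside this neighborhood.

*Proposition 2:* If $F(\Delta)<\infty$ and $a\|\Delta\|_F^2F(\Delta)\le\rho^4/1250$, then $|\Delta|\le\rho/4$.

*Proof:* Identities (8) and (9) hold for every gain in $\mathcal S_\beta$, so $|\Delta|_0\le(1+|\Delta|/(4\rho))\sqrt{F(\Delta)}$. By (5), the number $\lambda:=|\Delta|/\rho$ satisfies $25\lambda^2\le1+\lambda/4$. Hence $\lambda\le1/4$. ∎

### C. Convergence under large perturbations

Given $\Gamma\ge1$, set

$$\alpha:=\frac1{200a},\qquad \eta:=\frac{\rho^4}{4000\,a\Gamma^2},\qquad T:=\left\lceil\frac{32\,\Gamma^2}{\alpha\min\{\epsilon,\eta\}}\right\rceil. \tag{10}$$

In the following theorem, gradients are evaluated at points displaced by matrices $M^k$ whose Frobenius norm is unrestricted.

*Theorem 3:* Let $0<\nu\le\sqrt{\eta/(4T)}$, and let $\Delta^k=D^k+M^k$ with $|M^k|\le\nu$ for $0\le k<T$. Suppose that, whenever $\|D^k\|_F\le\Gamma$ and $|\Delta^k|\le\rho/2$,

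$$D^{k+1}=D^k-\alpha\big(\nabla F(\Delta^k)+e^k\big),\qquad \|e^k\|_F\le\nu^2/\Gamma.$$

Suppose also that

$$\|D^0\|_F+1\le\Gamma,\qquad a\,(\|D^0\|_F+1)^2F(D^0)\le\rho^4/2000. \tag{11}$$

Then $|\Delta^k|\le\rho/2$ for all $k<T$, and

$$|D^T|\le\frac\rho4,\qquad \|D^T\|_F\le\|D^0\|_F+\nu\sqrt T,\qquad F(D^T)\le\eta,\qquad F\Big(\frac1T\sum_{k<T}\Delta^k\Big)\le\epsilon.$$

Here $D^T$ denotes the last iterate.

*Proof:* We show by induction that neither $F(D^k)$ nor $\|D^k\|_F^2$ increases by more than $\nu^2$ in one step. Assume this up to index $k\le T$. Then $\|D^k\|_F\le\|D^0\|_F+1\le\Gamma$ and $F(D^k)\le F(D^0)+\eta/4$, so Proposition 2 gives $|D^k|\le\rho/4$.

Let $k<T$. Since $\nu\le\rho/4$, we have $|\Delta^k|\le\rho/2$, and the recursion applies. Write $F_k:=F(\Delta^k)$. By (5), (7b), and (7d),

$$\|\nabla F(\Delta^k)\|_F^2\le32aF_k\le16a\rho^2. \tag{12}$$

Thus $|D^{k+1}-D^k|\le\rho/4$, and Proposition 1 applies on the segments from $D^k$ to $D^{k+1}$ and to $\Delta^k$.

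By (5) and (7d), $F$ is $20a$-smooth on these segments. The update direction differs from $\nabla F(D^k)$ by at most $10\sqrt{2a}\,\nu+\nu\le16\sqrt a\,\nu$ in Frobenius norm. Since $\alpha\le1/(20a)$, the descent inequality yields

$$F(D^{k+1})\le F(D^k)+\tfrac\alpha2\,(16\sqrt a\,\nu)^2\le F(D^k)+\nu^2.$$

Next, (7c) and (7d) give

$$\langle\nabla F(\Delta^k),D^k\rangle\ge\tfrac43F_k-4\nu\sqrt{F_k}\ge F_k-12\nu^2.$$

Expanding the square and using (12), we obtain

$$\|D^{k+1}\|_F^2\le\|D^k\|_F^2-\alpha F_k+27\alpha\nu^2. \tag{13}$$

As $27\alpha\le1$, this closes the induction and proves the first two conclusions.

Let $\epsilon':=\min\{\epsilon,\eta\}$, so that $\nu^2\le1/(4T)\le\epsilon'/25600$. Summing (13) shows that the mean $\bar F$ of the $F_k$ is at most $\epsilon'/32+27\nu^2$. By (7b), $F(D^k)\le8F_k+4\nu^2$. Choosing $k$ with $F_k\le\bar F$ gives

$$F(D^T)\le8\bar F+4\nu^2+T\nu^2\le\eta.$$

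Finally, convexity of the seminorms and (7b) bound $F$ at the average of the $\Delta^k$ by $4\bar F\le\epsilon$. ∎

## V. Gradient estimation

Fix $\beta\in[0,\bar\beta]$ and an integer $\ell\ge1$, and set

$$\sigma:=\frac{\rho}{16\sqrt{am\ell}},\qquad r:=\sigma\sqrt{mn},\qquad \tau:=8a\ell,\qquad H:=33a\Gamma^2\ell,\qquad b:=\frac{3\ell^3(1+2\bar\beta\tau)H}{\sigma}. \tag{14}$$

With $Z_i:=U_i/\sigma$, the output of Algorithm 1 is the average of $N$ independent matrices $\gamma_iZ_i$, where $\gamma_i:=\hat f_i\kappa(s_i)/\sigma$ satisfies $|\gamma_i|\le b$.

### A. Local boundedness under random perturbations

Call a random matrix $M$ *$\varsigma$-sub-Gaussian* if $\mathbb E\,\mathrm e^{\langle V,M\rangle}\le\mathrm e^{\varsigma^2\|V\|_F^2/2}$ for all $V$.

A standard Gaussian matrix is the product of $Z_i$ and an independent scalar with unit second moment. By Jensen's inequality, the even moments of $\langle V,Z_i\rangle$ are therefore at most the Gaussian ones. In particular, $Z_i$ is $1$-sub-Gaussian. Its entries are orthonormal random variables.

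To control the cost of individual simulations, we use the Orlicz seminorm

$$|V|_\psi:=\inf\Big\{\lambda>0\ \Big|\ \mathbb E_{x(0)}\exp\Big(\lambda^{-2}\int_0^\infty\mathrm e^{t/(2a)}\|Vx_\star\|^2\,\mathrm dt\Big)\le2\Big\}.$$

By $1+t\le\mathrm e^t$ and (4),

$$|V|\le|V|_\psi\le2\sqrt a\,\|V\|_2. \tag{15}$$

The next proposition takes the place of the worst-case stability radius in [3, Proposition 1].

*Proposition 3:* If $M\in\mathbb R^{m\times n}$ is $\varsigma$-sub-Gaussian, then $|M|_\psi\le4\varsigma\sqrt{am\ell}$ with probability at least $1-\mathrm e^{-\ell}$.

*Proof:* A scalar $\varsigma$-sub-Gaussian variable $X$ satisfies

$$\mathbb E\,\mathrm e^{X^2/(4\varsigma^2)}=\mathbb E\,\mathrm e^{gX/(\sqrt2\varsigma)}\le\mathbb E\,\mathrm e^{g^2/4}=\sqrt2,$$

where $g$ is an independent standard normal variable.

Fix $x(0)$ and let $\Sigma:=\int_0^\infty\mathrm e^{t/(2a)}x_\star x_\star^T\,\mathrm dt$, whose trace is at most $2a$. Diagonalizing $\Sigma$ expresses $\operatorname{trace}(M\Sigma M^T)$ as a weighted sum of squares of such variables, with total weight at most $2am$. Jensen's inequality gives

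$$\mathbb E_M\exp\big(\operatorname{trace}(M\Sigma M^T)/(8am\varsigma^2)\big)\le\sqrt2.$$

By Fubini's theorem and Markov's inequality, the expectation of this exponential over $x(0)$ is at most $\sqrt2\,\mathrm e^\ell$ with probability at least $1-\mathrm e^{-\ell}$. Jensen's inequality with the power $1/(2\ell)$ finishes the proof, since $(\sqrt2\,\mathrm e^\ell)^{1/(2\ell)}\le2$. ∎

In particular, although $\|U_i\|_F$ is of order $\sqrt n$,

$$\mathbb P\big(|U_i|_\psi>\rho/4\big)\le\mathrm e^{-\ell}. \tag{16}$$

### B. Bias

*Proposition 4:* If $K=K^\star_\beta+\Delta$ with $|\Delta|\le\rho/2$ and $|\Delta|_\psi\le3\sqrt a\,\Gamma$, then

$$\big\|\mathbb E[\overline\nabla f_\beta(K)]-\nabla F(\Delta)\big\|_F\le6b\,\mathrm e^{-\ell/4}.$$

*Proof:* See Appendix B. ∎

### C. Variance

*Proposition 5:* For every gain $K$, stabilizing or not, $\overline\nabla f_\beta(K)-\mathbb E[\overline\nabla f_\beta(K)]$ is $(2b/\sqrt N)$-sub-Gaussian.

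*Proof:* Let $X:=\langle V,\gamma_1Z_1\rangle$ and let $X'$ be an independent copy. Symmetrization and the moment comparison above give

$$\mathbb E\,\mathrm e^{X-\mathbb EX}\le\sum_{j\ge0}\frac{\mathbb E(X-X')^{2j}}{(2j)!}\le\sum_{j\ge0}\frac{(2b)^{2j}\,\mathbb E\langle V,Z_1\rangle^{2j}}{(2j)!}\le\mathrm e^{2b^2\|V\|_F^2}.$$

Averaging $N$ independent terms proves the claim. ∎

## VI. Control synthesis with an unknown model

Set $\bar\beta:=64000\,a^9/\rho^4$ and $\Gamma:=5a^3\bar\beta$. Define $\alpha,\eta,T$ by (10) and $r,\tau,H,b$ by (14), and let

$$L:=1+\left\lceil\frac{24a^2\Gamma^2\bar\beta}{\eta}\right\rceil,\qquad \nu^2:=\frac{\eta}{4TL^2},\qquad N:=\left\lceil\frac{b^2m\ell LT}{\nu^2}\right\rceil.$$

Finally, take $\ell$ to be the smallest positive integer for which

$$6b\,\mathrm e^{-\ell/4}\le\nu^2/\Gamma,\qquad 2LTN\mathrm e^{-\ell}\le\delta. \tag{17}$$

Up to factors polynomial in $a$, the quantities $T$ and $\nu^{-2}$ are at most $1/\epsilon$, $L$ is bounded, and $b^2$ is at most $m\ell^{11}$. Hence $\ell=O(\log(2am/(\epsilon\delta)))$ and

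$$LTN\le\mathrm{poly}(a)\,m^2\epsilon^{-3}\ell^{12}.$$

Theorem 1 is therefore a consequence of the following statement.

*Theorem 4:* With these parameters and with probability at least $1-\delta$, the output of (RS) is $\epsilon$-optimal and every gain simulated in the last stage is stabilizing.

*Proof:* Let $g^k$ be the estimate used at iteration $k$, and let $\bar g^k$ be its conditional mean given the earlier iterations. Split $K^k=S^k+M^k$, where

$$S^k:=-\alpha\sum_{i<k}\bar g^i,\qquad M^k:=-\alpha\sum_{i<k}(g^i-\bar g^i).$$

By Proposition 5 and successive conditioning, each $M^k$ is sub-Gaussian with parameter $2\alpha b\sqrt{LT/N}\le2\alpha\nu/\sqrt{m\ell}$. The discount rate of each stage is deterministic, and so are its seminorms. Proposition 3 and a union bound show that, with probability at least $1-\delta/2$,

$$|M^k|_\psi\le\nu\quad\text{for all }k<LT, \tag{18}$$

where the seminorm is that of the stage containing $k$. We work on this event.

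Within a stage, put $D^k:=S^k-K^\star_\beta$, so that $\Delta^k=K^k-K^\star_\beta$. If $\|D^k\|_F\le\Gamma$, then (15) and (18) give $|\Delta^k|_\psi\le3\sqrt a\,\Gamma$. Proposition 4 and (17) thus provide the recursion required in Theorem 3. It remains to verify (11) at the start of every stage.

In the first stage, $S^0=0$. Lemma 1 gives $\|D^0\|_F\le a^2$ and

$$a(a^2+1)^2F(D^0)\le32a^9/\bar\beta=\rho^4/2000.$$

Now suppose that (11) has held in all stages up to the one with rate $\beta>0$. Let $S$ be the value of $S^k$ at the end of that stage, and let $h:=\bar\beta/(L-1)$. Each stage increases the distance from $S^k$ to the current optimal gain by at most $\nu\sqrt T\le1/L$. By Lemma 1(b), each change of rate increases it by at most $4a^3h$. Therefore

$$\|S-K^\star_{\beta-h}\|_F\le a^2+1+4a^3\bar\beta\le\Gamma-1.$$

Theorem 3 and (7a) give $f_\beta(S)\le f^\star_\beta+\eta\le2a$ and $P_\beta(S)\preceq3a\Gamma^2I$. Since $h\le\eta/(24a^2\Gamma^2)$, Lemma 1 yields

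$$f_{\beta-h}(S)-f^\star_{\beta-h}\le f_\beta(S)+24a^2\Gamma^2h-f^\star_\beta\le2\eta.$$

As $2a\Gamma^2\eta=\rho^4/2000$, condition (11) holds in the next stage.

The last stage has $\beta=0$, so Theorem 3 gives $f(\hat K)-f^\star\le\epsilon$ and $|\Delta^k|\le\rho/2$ throughout that stage. By (16) and (17), all of its perturbations satisfy $|U_i|\le\rho/4$, except with probability $\delta/2$. Proposition 1 then shows that the simulated gains are stabilizing. ∎

## VII. Lower bounds

### A. A family of systems

For $\theta\in\mathbb R^d$ with $\|\theta\|\le1$, consider

$$\dot v=-v+\theta^Tz+u,\qquad \dot z=-z,\qquad (v(0),z(0))=\tfrac14\mathrm e^{\chi}\,(\xi,\zeta). \tag{19}$$

Here $\chi,\xi,\zeta$ are independent and $\zeta\in\mathbb R^d$ is a unit vector. The scalars $\chi$ and $\xi$ have density $\phi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information for location is $\pi^2$.

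The initial condition lies in the unit ball, and $A+A^T\preceq-I$ gives $P^\star\preceq I$. The matrix $\Omega$ is block diagonal with $\Omega_{11}\ge(1/3-2/\pi^2)/16\ge1/144$. Thus (19) belongs to $\mathcal P(12)$. Solving the Riccati equation gives

$$K^\star=\big(\sqrt2-1,\ c_\star\theta^T\big),\qquad c_\star:=3-2\sqrt2.$$

We write gains as $K=(k_1,K_2)$.

*Lemma 2:* There is an absolute constant $C_1$ such that, for $\epsilon\le1$, every $\epsilon$-optimal gain satisfies $\mathbb E\big((K_2/c_\star-\theta^T)\zeta\big)^2\le C_1\epsilon$.

*Proof:* Let $K-K^\star=(\Delta_1,\Delta_2)$. By (9), $\mathbb E\int(\Delta_1v+\Delta_2z)^2\,\mathrm dt\le\epsilon$. The part of $\Delta_1v+\Delta_2z$ proportional to $\xi$ is orthogonal to the rest, so

$$\frac{\Omega_{11}\Delta_1^2}{2(\sqrt2+\Delta_1)}\le\epsilon.$$

Hence $\Delta_1^2=O(\epsilon)$. Since $\mathbb E\int v^2\,\mathrm dt\le f(K)\le2$, the triangle inequality gives $\mathbb E\int(\Delta_2z)^2\,\mathrm dt=O(\epsilon)$. This integral is at least $\mathbb E(\Delta_2\zeta)^2/32$. ∎

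The next lemma limits what one simulation can reveal, uniformly over all gains and simulation times.

*Lemma 3:* Fix $K$, $t$, and $\zeta$, and let $p:=K_2\zeta$ and $q:=\theta^T\zeta$. Then $J(K,t)$ is a fixed function of a random pair $(\xi',\chi')$ whose density depends only on $(k_1,t,p,q)$. The square root of this density is locally Lipschitz in $(p,q)$. Its Fisher information with respect to either $p$ or $q$ is at most $13\pi^2$.

*Proof:* See Appendix C. ∎

### B. Proof of Theorem 2(a)

Let $\omega^2:=1000\,C_1\epsilon$ and $d:=\min\{n-1,\lfloor\omega^{-2}\rfloor\}$, so that $d\ge2$ for small $c$. If $d<n-1$, append stable, decoupled states that start at zero. Take $\zeta$ uniform on the sphere, so that $\mathcal D$ does not depend on $\theta$. Give the coordinates of $\theta$ independent prior densities $\omega^{-1}\phi(\cdot/\omega)$.

For a given query, write $K_2=\|K_2\|e^T$ with $\|e\|=1$. By rotational invariance, the law of the answer is unchanged if we generate it using

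$$p=\|K_2\|\,\zeta_1,\qquad q=(e^T\theta)\,\zeta_1+\|\theta-ee^T\theta\|\,\zeta_2.$$

We may reveal $(\zeta_1,\zeta_2,\xi',\chi')$ to the algorithm. Only $q$ depends on $\theta$. It is Lipschitz in $\theta$, and $\|\nabla_\theta q\|^2=\zeta_1^2+\zeta_2^2$ for almost every $\theta$.

By Lemma 3, the conditional Fisher information matrix of one answer has trace at most $26\pi^2/d$. Successive scores are martingale differences. Thus, after $N_1$ adaptive simulations, the prior-averaged informations $I_i$ for the coordinates $\theta_i$ satisfy $\sum_iI_i\le26\pi^2N_1/d$.

The likelihood is absolutely continuous in each coordinate, the scores have mean zero, and the prior vanishes on the boundary of its support. The van Trees inequality [22] therefore gives $\mathbb E(\hat\theta_i-\theta_i)^2\ge(I_i+\pi^2/\omega^2)^{-1}$ for every estimator. By convexity,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d\omega^2}{2\pi^2}\qquad\text{whenever}\qquad N_1\le\frac{d^2}{26\,\omega^2}. \tag{20}$$

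By Lemma 2, one run of the algorithm estimates $\theta$ within $\sqrt{C_1d\epsilon}$ with probability at least $2/3$. Take an absolute number $j_0$ of independent runs, so that a majority succeed with probability at least $0.999$. Select an estimate within $2\sqrt{C_1d\epsilon}$ of a majority of the estimates, or zero if there is none, and project it onto $[-\omega,\omega]^d$. Its mean squared error is at most

$$9C_1d\epsilon+0.004\,d\omega^2=0.013\,d\omega^2<\frac{d\omega^2}{2\pi^2}.$$

By (20), $j_0N_0>d^2/(26\omega^2)$, which is the claim. ∎

### C. Proof of Theorem 2(b)

Let $d=n-1$, draw $\theta$ uniformly from the unit sphere, and set $\zeta=\theta$. Then $q=1$ and $p=K_2\theta$. By Lemma 2, a successful output satisfies $\hat K_2\theta>0$ when $c$ is small.

Consider a reference experiment in which every answer is generated with $(p,q)=(0,1)$. There, the queries and the output are independent of $\theta$. Hence $\hat K_2\theta>0$ has probability at most $1/2$, and the values $p_i$ of $K_2\theta$ at the queries satisfy $\mathbb E\sum_ip_i^2\le N_0G^2/d$.

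For fixed $\theta$, halt both experiments just before $\sum_ip_i^2$ would exceed $c_0:=1/5000$. By Lemma 3, the Hellinger affinity between the two laws of the $i$th answer is at least $1-13\pi^2p_i^2/8\ge1-17p_i^2$. Backward induction on the queries bounds the affinity of the halted transcripts below by $1-17c_0$. Their total variation distance is therefore at most $\sqrt{34c_0}\le1/12$.

Success implies that the experiment halts early or that $\hat K_2\theta>0$. Averaging over $\theta$ and applying Markov's inequality in the reference experiment gives

$$\frac23\le\frac12+\frac{N_0G^2}{c_0d}+\frac1{12}.$$

Thus $N_0\ge c_0d/(12G^2)$. ∎

## VIII. Concluding remarks

One-point random search solves the continuous-time LQR problem over $\mathcal P(a)$ with a number of simulations independent of the state dimension. Up to logarithmic factors, no dimension-free method with the same feedback has better dependence on $\epsilon$. The radius that achieves this lies outside the scope of an analysis based on the ball-averaged cost. For system (19), for example, the average of $f$ over the ball of radius $r$ around $K^\star$ is infinite once $r>\sqrt2$.

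The result has several limitations. Our polynomial in $a$ has very high degree, so the parameters of Section VI are not practical recommendations. We do not know whether the factor $m^2$ is necessary. Since no stabilizing gain is supplied, simulations before the last stage may be unstable. Finally, the norm of the output can grow like $\sqrt n$, so its cost may be large for initial conditions that are atypical under $\mathcal D$.

## Appendix

### A. Proof of Lemma 1

(a) Let $P:=P_\beta(K)\succ0$ and $A':=A-(\beta-h)I-BK$. Then

$$A'^TP+PA'=-(I+K^TK)+2hP\preceq-(1-2ph)(I+K^TK).$$

Hence $A'$ is Hurwitz, and integration gives $P_{\beta-h}(K)\preceq P/(1-2ph)\preceq(1+4ph)P$.

(b) Increasing $\beta$ lowers the cost of every gain, so $P^\star_\beta$ is nonincreasing in $\beta$. Thus $P^\star_\beta\preceq aI$ and $\|K^\star_\beta\|_F\le\|B\|_F\|P^\star_\beta\|_2\le a^2$. By (a),

$$P^\star_\beta\preceq P^\star_{\beta-h}\preceq P_{\beta-h}(K^\star_\beta)\preceq P^\star_\beta+4a^2hI,$$

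which gives the remaining claims.

(c) Let $\Phi(t):=\mathrm e^{(A-\beta I-BK^\star)t}$, and let $\mathcal T$ be convolution with $\Phi B$. Since $\int_0^\infty\|\mathrm e^{(A-BK^\star)t}B\|_F^2\,\mathrm dt\le a^3$, Cauchy-Schwarz gives $\|\mathcal T\|\le g:=\sqrt{a^3/(2\beta)}$. In particular, $\|\mathcal TK^\star\|\le1/2$.

The solution of $\dot x=(A-\beta I)x+Bu$ obeys $x=\Phi x(0)+\mathcal T(u+K^\star x)$. Hence $x=x^\circ+\mathcal T^\circ u$, with $\|x^\circ\|_{L^2}\le2\sqrt a\,\|x(0)\|$ and $\|\mathcal T^\circ\|\le2g$. This shows that $0\in\mathcal S_\beta$. For $\|x(0)\|\le1$ and any $u\in L^2$,

$$\|x\|_{L^2}^2+\|u\|_{L^2}^2\ge\|x^\circ\|_{L^2}^2-8\sqrt a\,g\,\|u\|_{L^2}+\|u\|_{L^2}^2\ge\|x^\circ\|_{L^2}^2-16ag^2.$$

Taking the optimal input and averaging over $x(0)$ proves the claim. ∎

### B. Bounding the bias: proof of Proposition 4

Drop the sample index, let $w:=1+2\bar\beta\tau$, and define

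$$e(Z):=\sigma^{-1}\,\mathbb E[\hat f\kappa(s)\mid Z]-\langle\nabla F(\Delta),Z\rangle.$$

The bias equals $\mathbb E[e(Z)Z]$. Since the entries of $Z$ are orthonormal, Bessel's inequality bounds its Frobenius norm by $(\mathbb E\,e(Z)^2)^{1/2}$.

Suppose first that $|U|_\psi\le\rho/4$. Fix $s$ and let $K':=K+sU$. Then $|\Delta+sU|\le\rho$ and $|\Delta+sU|_\psi\le\lambda:=4\sqrt a\,\Gamma$. Without the cap, the mean of $\hat f$ over the random simulation time is

$$\mathrm e^{-2\beta\tau}J(K',\tau)+2\beta\int_0^\tau\mathrm e^{-2\beta t}J(K',t)\,\mathrm dt=\int_0^\tau\mathrm e^{-2\beta t}\big(\|x\|^2+\|u\|^2\big)\,\mathrm dt.$$

By Proposition 1, its expectation is within $4a\mathrm e^{-\ell}\le H\mathrm e^{-\ell}$ of $f_\beta(K')$.

To account for the cap, note that $\mathrm e^{-2\beta t}J(K',t)\le X:=x(0)^TP_\beta(K')x(0)$. By (7a) and the definition of $|\cdot|_\psi$, we have $\mathbb P(X>a+2\lambda^2\mu)\le2\mathrm e^{-\mu}$ for all $\mu>0$. Since $H\ge a+2\lambda^2\ell$,

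$$\mathbb E(X-H)_+\le4\lambda^2\mathrm e^{-\ell}\le2H\mathrm e^{-\ell}.$$

Consequently, $|\mathbb E[\hat f\mid Z,s]-f_\beta(K')|\le3wH\mathrm e^{-\ell}$.

The power series in Proposition 1 and property (3) give

$$\big|\mathbb E_s[f_\beta(K+sU)\kappa(s)]-\langle\nabla F(\Delta),U\rangle\big|\le3\ell^3\,2^{-\ell}.$$

Combining these bounds, we obtain $|e(Z)|\le4b\,2^{-\ell}$ whenever $|U|_\psi\le\rho/4$.

By (16), the complementary event has probability at most $\mathrm e^{-\ell}$. On it, $|e(Z)|\le b+|\langle\nabla F(\Delta),Z\rangle|$. As in (12), $\|\nabla F(\Delta)\|_F\le1/3$, so $\mathbb E\langle\nabla F(\Delta),Z\rangle^4\le1$. By Cauchy-Schwarz,

$$(\mathbb E\,e(Z)^2)^{1/2}\le4b\,2^{-\ell}+b\,\mathrm e^{-\ell/2}+\mathrm e^{-\ell/4}\le6b\,\mathrm e^{-\ell/4}.\qquad∎$$

### C. Proof of Lemma 3

Let $\varphi(t'):=\mathrm e^{-t'}$, and take all norms in $L^2[0,t]$. By homogeneity, $J(K,t)=\mathrm e^{2\chi}Y^2/16$, where $Y^2:=\|v\|^2+\|u\|^2+\|\varphi\|^2$ and

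$$\dot v=-(1+k_1)v+(q-p)\varphi,\qquad v(0)=\xi,\qquad u=-k_1v-p\varphi.$$

Let $\mu:=1/k_1$ if $|k_1|\ge1/2$, and $\mu:=0$ otherwise. Set $\xi':=\xi-\mu(q-p)$ and regard $Y$ as a function of $(\xi',p,q)$.

If $|k_1|\ge1/2$, then

$$v=\xi'\mathrm e^{-(1+k_1)t'}+\mu(q-p)\varphi,\qquad u=-k_1\xi'\mathrm e^{-(1+k_1)t'}-q\varphi.$$

If $|k_1|<1/2$, then convolution with $\mathrm e^{-(1+k_1)t'}$ has gain at most $2$. In both cases, at fixed $\xi'$, the derivative of $(v,u)$ with respect to $p$ or $q$ has norm at most $3\|\varphi\|$. Since $Y\ge\|\varphi\|$, the corresponding derivatives of $\log Y$ are at most $3$ in absolute value.

Put $\chi':=\chi+\log Y$. Then $J(K,t)=\mathrm e^{2\chi'}/16$, and $(\xi',\chi')$ has density

$$\phi\big(\xi'+\mu(q-p)\big)\;\phi\big(\chi'-\log Y(\xi',p,q)\big).$$

Its square root is locally Lipschitz in $(p,q)$. Its score for either parameter is

$$\pm\mu\,\frac{\phi'(\xi)}{\phi(\xi)}-(\partial\log Y)\,\frac{\phi'(\chi)}{\phi(\chi)}.$$

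The two terms have mean zero and are uncorrelated, because $\chi$ is independent of $\xi$. The Fisher information is therefore at most $(4+9)\pi^2$. ∎
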